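# SHARP RATES OF CONVERGENCE FOR THE CONVEX UNDERESTIMATING PROBLEMS OF ANALYTIC FACTORABLE PROGRAMS

Claude

*Autonomous unpublished manuscript*

For factorable programs with analytic functions, a splitting rule is given under which McCormick's method finds an ε-feasible, ε-optimal point in $O(\epsilon^{-\nu})$ iterations ($O(\log(1/\epsilon))$ if $\nu=0$). The number $2\nu$ is the value of a matroid intersection problem, and no splitting rule has a smaller worst-case exponent. The exact order is also found for an individual program, provided that its near-optimal points have a single analytic parametrization and that its exponent is positive and determined by the terms of the objective.

## 1. Introduction

The main theorem of McCormick [10] states that the solutions of successive convex underestimating problems accumulate only at global minimizers of a factorable program. It gives no rate. Bompadre and Mitsos [3] showed that the underestimators have second-order error for smooth data, so that $O(\epsilon^{-n/2})$ boxes suffice in $n$ variables. Reduced-space methods [7, 9] split only some of the variables, for instance a vertex cover of the products [11]; a cover of size $\tau$ gives $O(\epsilon^{-\tau})$ boxes. Optimal grids for a single product are studied in [2]. Work on the cluster problem [5, 8, 13] bounds from above the number of cubes needed near a minimizer. Nearly matching bounds for individual problems are known in Lipschitz optimization [1]. For factorable programs, the best rate over all splitting rules does not appear to have been published.

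In this paper the range of each factor is narrowed at its own speed. For analytic programs this gives the best possible worst-case exponent $\nu$. It satisfies $\nu\le\min(n/2,\tau)$ and can be about half of that minimum. Under the two provisos in the abstract, the best exponent for an individual program is the value of a linear program. Degenerate minimizers and manifolds of minimizers can be treated in this way. The upper and lower bounds differ only by factors that depend on the program and not on $\epsilon$.

Section 2 recalls the method. Section 3 gives the new rule and proves convergence for continuous data. The exponents are defined and computed in Section 4, and the bounds are proved in Section 5, which ends with the main result, Theorem 4. Section 6 summarizes the results and their limits.

## 2. Outline of the method

The problem is

$$\text{(A)}\qquad \text{minimize } f(x)=X^N(x)\quad\text{subject to } a_i\le X^i(x)\le b_i,\quad i=1,\dots,N-1 .$$

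For $i\le n$, $X^i=x_i$ and $a_i<b_i$. For $i>n$,

$$X^i=\sum_{p<i}T^i_p(X^p)+\sum_{q<p<i}\beta^i_{pq}X^pX^q. \tag{1}$$

The $X^i$ are the *factors* and the summands are the *terms*. A product $V(X^p)U(X^q)$ of [10] takes this form once $V(X^p)$ and $U(X^q)$ are listed as factors.

Write $X=(X^1,\dots,X^{N-1})$, $D=\prod_{i\le n}[a_i,b_i]$ and $B_0=\prod_{i<N}[a_i,b_i]$. The feasible set $R$ is assumed nonempty, and $v^*$ is the optimal value. The error of a point $x\in D$ is

$$\Phi(x)=\max_{i<N}\max\{0,\ f(x)-v^*,\ a_i-X^i(x),\ X^i(x)-b_i\}.$$

Each $T^i_p$ is continuous on an interval containing $[a_p,b_p]$ and $X^p(D)$. Any continuous function on $[a_p,b_p]$ can be so extended without changing (A). The program is called *analytic* if these intervals are open and the $T^i_p$ are real analytic on them. The letters $\Gamma$ and $\gamma$ denote positive constants, independent of the box and the tolerance, whose values may change from line to line.

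Let $B=\prod[a'_p,b'_p]\subseteq B_0$. The convex envelope on $B$ of a product term is the maximum of two affine functions, called its *pieces*. A term in one variable has a single piece, its convex envelope. Put $c^i=C^i=x_i$ for $i\le n$, and

$$Y_p(x)=[c^p(x),C^p(x)]\cap[a'_p,b'_p].$$

When $Y_1(x),\dots,Y_{i-1}(x)$ are nonempty, define for the terms $t$ of $X^i$

$$t_B(x)=\max_{\lambda}\ \min\{\lambda(z): z_p\in Y_p(x),\ p<i\},\qquad c^i=\sum_t t_B,\qquad C^i=-\sum_t(-t)_B ,$$

where $\lambda$ runs over the pieces of $t$. The convex underestimating problem of [10] is then

$$(\mathrm P_B)\qquad\text{minimize } c^N(x)\quad\text{subject to } Y_p(x)\ne\emptyset,\quad p=1,\dots,N-1 .$$

Its value is denoted by $v(B)$, with $v(B)=+\infty$ if it is infeasible.

If $X(x)\in B$, let $f_B(x)$ be the sum of the convex envelopes on $B$ of the terms of $f$, evaluated at $X(x)$. Induction on $p$ gives $X^p(x)\in Y_p(x)$, and therefore

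$$v(B)\le f_B(x)\le f(x). \tag{2}$$

*Iteration $k$.* A list of $k$ boxes with union $B_0$ is at hand.

*Step 1.* Select a box $B^k$ of least value. Put $v^k=v(B^k)$, and let $y^k$ solve its underestimating problem.

*Step 2.* Cut one of the intervals of $B^k$ in two, and replace $B^k$ by the two resulting boxes. A *splitting rule* is any way of choosing the interval and the cut.

*Convergence condition.* The point $y^k$ violates no constraint by more than $\epsilon$, and $f(y^k)\le v^k+\epsilon$.

*Comments.* By (2), $v^k\le v^*$, so the convergence condition implies $\Phi(y^k)\le\epsilon$. In the analysis the iterations are continued after the condition is met. The splitting rule of [10] cannot be used as printed, as the following example shows.

**Example 1.** In the format of [10], minimize $x_1^2/2+2x_2+V(x_2)U(x_1)$ on $[-1,1]\times[1,2]$, with $V(z)=z$ and $U(z)=-z^2$. The underestimator is $x_1^2/2+x_2$, with minimizer $(0,1)$. There $f=2$, while $v^*=3/2$. Only the product has a positive difference. Both sides of test (22) of [10] are zero, so the range of $x_2$ is cut at its endpoint 1. Both new problems again have the solution $(0,1)$ and are cut in the same way. Hence $y^k=(0,1)$ for all $k$.

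## 3. Procedure for splitting the boxes

Form a graph $G$ on $1,\dots,N-1$. It has an edge $\{p,q\}$ if some $\beta^i_{pq}\neq0$. It has a loop $\{p,p\}$ if $T^i_p$ is not affine for some $i<N$, or if $T^N_p$ is not convex. Weights $\alpha\in[0,1]^{N-1}$ are *admissible* for $G$ if

$$\alpha_p+\alpha_q\ge1\quad\text{for every edge }\{p,q\},\text{ loops included.}$$

Let $w_p=(b'_p-a'_p)/(b_p-a_p)$, with $w_p=0$ if $a_p=b_p$. The *size* of $B$ is

$$\sigma(B)=\max\{w_p^{1/\alpha_p}:\alpha_p>0\},$$

an empty maximum being zero. The *$\alpha$-rule* bisects the interval of least index that attains this maximum. If $\sigma(B_0)=0$, Lemma 1 shows that $y^1$ is optimal, and the method stops. This case is set aside.

The boxes of a given depth in the tree belong to one grid and have a common size $\sigma\le1$. An interval is bisected only when it attains the maximum, so

$$\tfrac12\sigma^{\alpha_p}\le w_p\le\sigma^{\alpha_p}\quad\text{whenever } a_p<b_p. \tag{3}$$

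A bisection at least halves $w_p^{1/\alpha_p}$. Hence at most $N$ depths have their size in any interval $(s/2,s]$.

**Lemma 1.** *There is a function $\eta$, with $\eta(\sigma)\to\eta(0)=0$ as $\sigma\to0$, such that for admissible weights and every $y$ feasible to $(\mathrm P_B)$,*

$$f(y)\le c^N(y)+\eta,\qquad |c^i(y)-X^i(y)|\le\eta,\qquad |C^i(y)-X^i(y)|\le\eta\quad(i<N),$$

*where $\eta=\eta(\sigma(B))$. For an analytic program one may take $\eta(\sigma)=\Gamma\sigma$.*

**Proof.** Let $\lambda$ be a piece of a term $t$. If $t=\beta z_pz_q$, then on $B$

$$0\le t-\lambda\le|\beta|(b'_p-a'_p)(b'_q-a'_q)\le\Gamma\sigma .$$

If $t$ is a convex function of $z_p$, then $t=\lambda$. For any other function of $z_p$ there is a loop at $p$, so $b'_p-a'_p\le\Gamma\sigma^{1/2}$. Then $t-\lambda$ is at most the oscillation of $t$ on this interval, and at most $\Gamma\sigma$ if $t''$ is bounded. The same estimates hold for $-t$ when $t$ is a term of $X^i$ with $i<N$.

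Now $t_B(y)=\lambda(z)$ for some piece $\lambda$ and some $z$ with $z_p\in Y_p(y)$. If the assertion holds for the indices $p<i$, it bounds $|z_p-X^p(y)|$. The terms are uniformly continuous on the compact ranges involved, and Lipschitz in the analytic case. Summing over the terms gives the assertion for $i$, with a larger $\eta$ of the same kind. □

Since $Y_p(y^k)\neq\emptyset$, the lemma gives, with $\eta=\eta(\sigma(B^k))$,

$$\Phi(y^k)\le\eta,\qquad f(y^k)\le v^k+\eta,\qquad \operatorname{dist}_\infty(X(y^k),B^k)\le\eta. \tag{4}$$

**Theorem 1.** *For continuous $T^i_p$ and admissible $\alpha$, every accumulation point of the $y^k$ produced by the $\alpha$-rule is a global minimizer of* (A), *and $v^k\to v^*$.*

**Proof.** Each depth contains finitely many boxes, and no box is selected twice. Thus $\sigma(B^k)\to0$. By (4), $\Phi$ vanishes at every accumulation point. Hence $f(y^k)\to v^*$, and $f(y^k)-\eta\le v^k\le v^*$ completes the proof. □

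## 4. On computing the exponent

From now on the program is analytic. A *chart* consists of a positive integer $e$ and a map $\psi:\Omega\times[0,\rho_0]\to D$ that is analytic on a neighborhood of its domain. Here $\rho_0>0$, and $\Omega\subset \mathbb R^\ell$ is a compact box with nonempty interior. The following two properties are required to hold for all $0<\rho\le\rho_0$.

- The chart is *outer* if every $x\in D$ with $\Phi(x)\le\rho^e$ lies within $\Gamma\rho^e$ of $\psi(\Omega,\rho)$.
- The chart is *inner* if $\psi(\Omega,\rho)\subseteq R$ and $f\le v^*+\Gamma\rho^e$ on $\psi(\Omega,\rho)$.

Put $F(u,\rho)=X(\psi(u,\rho))$. For $K\subseteq\{1,\dots,N-1\}$, let $F_K$ consist of the components indexed by $K$. Define $\kappa_K$ by requiring that $\rho^{e\kappa_K}$ be the highest power of $\rho$ dividing all $|K|\times|K|$ minors of $\partial F_K/\partial u$. Set $\kappa_K=\infty$ if there is no such minor other than zero, and $\kappa_\emptyset=0$. With $\alpha(K)=\sum_{p\in K}\alpha_p$, define

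$$\theta(\alpha)=\max_K\,[\alpha(K)-\kappa_K],\qquad \theta(G,\psi)=\min\{\theta(\alpha):\alpha\text{ admissible for }G\}. \tag{5}$$

The minimization is a linear program, and its value is a nonnegative rational number.

In two important cases (5) has a combinatorial solution. Replace each edge $\{p,q\}$ by the arcs $(p,q)$ and $(q,p)$, and each loop by one arc $(p,p)$. Let $g_1,\dots,g_{N-1}$ be linear forms on $\mathbb R^n$, and let $L_0\subseteq L_1$ be subspaces. Write $r_j(K)$ for the rank of $\{g_p:p\in K\}$ on $L_j$. Arcs $(p_1,q_1),\dots,(p_m,q_m)$ are *free* if $g_{p_1},\dots,g_{p_m}$ are independent on $L_1$ and $g_{q_1},\dots,g_{q_m}$ are independent on $L_0$.

**Lemma 2.** *Suppose that*

$$\kappa_K=\tfrac12(|K|-r_0(K))\ \text{ if } r_1(K)=|K|,\qquad \kappa_K=\infty\ \text{ otherwise.} \tag{6}$$

*Then $\theta(G,\psi)=m/2$, where $m$ is the largest number of free arcs. The minimum in* (5) *is attained by weights in $\{0,\frac12,1\}$.*

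**Proof.** Edmonds' theorem [6] states that the largest common independent set of two matroids on a set $E$, with rank functions $r'$ and $r''$, has size $\min_{A\subseteq E}[r'(A)+r''(E\setminus A)]$. Applied to the arcs, it gives vertex sets $P,Q$ with $r_1(P)+r_0(Q)=m$ such that every arc has its tail in $P$ or its head in $Q$. The weights $\alpha=(1_P+1_Q)/2$ are therefore admissible. If $r_1(K)=|K|$, then

$$2[\alpha(K)-\kappa_K]=|K\cap P|+r_0(K)-|K\setminus Q|\le r_1(P)+r_0(Q).$$

Thus $\theta(\alpha)\le m/2$.

Conversely, let $\alpha$ be admissible and take $m$ free arcs. Let $P'$ be the set of their tails with $\alpha_p>1/2$. Let $Q'$ be a maximal set of their heads whose forms are independent on $L_0$ modulo the forms of $P'$. At most $r_0(P')$ heads lie outside $Q'$. The set $K=P'\cup Q'$ is independent on $L_1$, and $r_0(K)=r_0(P')+|Q'|$. Hence

$$\alpha(K)-\kappa_K=\sum_{p\in P'}(\alpha_p-\tfrac12)+\tfrac12r_0(P')+\alpha(Q')\ \ge\ \sum_{j=1}^m\Big[\max(\alpha_{p_j}-\tfrac12,0)+\min(\alpha_{q_j},\tfrac12)\Big].$$

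By admissibility each bracket is at least $1/2$. □

*The constant chart.* The chart $\psi(u,\rho)=u$ on $\Omega=D$, with $e=1$, is outer for every program. Its exponent $\theta(G,\psi)$ is denoted by $\nu$. For $x$ outside a proper analytic subset of $D$, (6) holds with $g_p=\nabla X^p(x)$ and $L_0=L_1=\mathbb R^n$. Thus

$$2\nu=\text{the largest number of arcs whose tails have independent gradients and whose heads have independent gradients.}$$

Given the gradients at such a point, a matroid intersection algorithm finds $\nu$ and optimal weights in polynomially many arithmetic operations. Clearly $\nu\le n/2$. Also $\nu\le\tau$, since the indicator of a vertex cover is admissible. If all edges join original variables, $\nu$ is the fractional vertex cover number of $G$.

**Example 2.** Let the products form a complete graph on $s\ge2$ variables together with a star on $s+1$ other variables, with no loops. Then $n/2=s+\frac12$ and $\tau=s$, while $\nu=s/2+1$.

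*Manifolds of minimizers.* Suppose the optimal set is a compact connected analytic manifold $M$ lying in an analytic manifold $W\subseteq R$, both without boundary, and that

$$\operatorname{dist}(x,M)^2+\operatorname{dist}(x,W)\le\Gamma\Phi(x)\quad(x\in D). \tag{7}$$

Typically $W$ is the manifold of active constraints. Let $\varphi$ map a box analytically onto $M$; the exponential map will do. Let $\pi$ be the nearest-point projection onto $W$, which is analytic near $M$. Take $e=2$ and

$$\psi(u,u',\rho)=\pi(\varphi(u)+\rho u'),$$

with $u'$ in a large cube about the origin and $\rho_0$ small. This chart is outer by (7). It is inner because the gradient of $f|_W$ vanishes on $M$.

Suppose in addition that, at some $x\in M$, every set of gradients $\nabla X^p$ has on $T_xM$ and on $T_xW$ the largest ranks that occur on $M$ and on $W$ respectively. Then (6) holds with $L_0=T_xM$ and $L_1=T_xW$. To see this, use Sard's theorem to take for $x$ a regular value of $\varphi$. At $\rho=0$ the Jacobian of $F_K$ has rank at most $r_0(K)$, so its minors are divisible by $\rho^{|K|-r_0(K)}$. If $r_1(K)=|K|$, this order is attained at $\varphi(u)=x$, $u'=0$, by a minor with $r_0(K)$ columns from $u$ and the rest from $u'$. Otherwise all the minors vanish. The exponent is therefore $m/2\le(\dim M)/2$.

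**Example 3.** At a degenerate minimizer other weights occur. On $[-1,1]^{d+1}$ with $d\ge2$, take the factor $z=x_1+\dots+x_d\in[-d,d]$ and

$$f=x_0^2+z^2+\sum_{j=1}^d x_0x_j+\sum_{j=1}^d x_j^4 .$$

The graph is a star. With $e=4$ and $\Omega=[-1,1]^{d+1}$, the equations $x_0=2\rho^2u_0$, $z=2\rho^2u_1$ and $x_j=\rho u_j$ for $j\ge2$ define a chart that is both outer and inner. The set $K=\{0,2\}$ shows that $\theta(\alpha)\ge\alpha_0+\alpha_2-\frac34\ge\frac14$.

Give weight $\frac34$ to $x_0$, weight $\frac14$ to the other variables, and weight 0 to $z$. The Jacobian row of $x_0$ is divisible by $\rho^2$ and the other rows by $\rho$, so these weights have $\theta(\alpha)=\frac14$. By comparison, weight $\frac12$ on all variables gives $\theta(\alpha)\ge(d-1)/4$, and splitting $x_0$ alone gives $\frac12$.

## 5. Rate of convergence of the underestimating programs

Call a family of sets *definable* if it is described by a first-order formula in polynomials and in restrictions of analytic functions to compact boxes. Three standard facts are used; see [4] and [14].

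- (D1) The members of a definable family have a bounded number of connected components.
- (D2) A definable family of surjections has a definable family of right inverses, and definable bijections preserve dimension.
- (D3) The members of a definable family that lie in a fixed box and have dimension at most $j$ have bounded $j$-dimensional Hausdorff measure.

The first lemma adapts Vitushkin's counting argument, as presented in [14], to boxes with unequal sides.

**Lemma 3.** *For $0<\rho\le\rho_0$ and any $h_1,\dots,h_{N-1}>0$, the set $Z=F(\Omega,\rho)$ can be covered by at most*

$$\Gamma\sum_{K:\ \kappa_K<\infty}\rho^{e\kappa_K}\prod_{p\in K}h_p^{-1}$$

*boxes with sides $h_p$.*

**Proof.** Take a grid with these sides. For each closed cell meeting $Z$, choose a face of least dimension that meets $Z$. Its affine hull $A$ is obtained by fixing the coordinates in some set $K$ at a grid point of $Z_K=F_K(\Omega,\rho)$. Since $Z$ misses the relative boundary of the face, the relative interior contains a whole component of $Z\cap A$.

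By (D1) there are at most $\Gamma$ such components for each $A$, and a face belongs to at most $2^N$ cells. So at most $\Gamma\sum_Kn_K$ cells meet $Z$, where $n_K$ counts the grid points in $Z_K$ and $n_\emptyset=1$. The mean of $n_K$ over all translations of the grid is $\operatorname{vol}(Z_K)/\prod_{p\in K}h_p$.

It remains to bound this volume. By (D2) there is a definable family of sets $\Sigma_\rho\subseteq\Omega$, of dimension at most $|K|$, which $F_K$ maps bijectively onto $Z_K$. Their $|K|$-dimensional measures are bounded, by (D3). The Jacobian of $F_K$ along $\Sigma_\rho$ is at most a constant times the largest $|K|\times|K|$ minor. The area formula gives $\operatorname{vol}(Z_K)\le\Gamma\rho^{e\kappa_K}$, and volume zero if $\kappa_K=\infty$. □

**Theorem 2.** *Let the program be analytic, the chart outer, and $\alpha$ admissible. Under the $\alpha$-rule, the total number of iterations at which the convergence condition fails is $O(\epsilon^{-\theta(\alpha)})$ if $\theta(\alpha)>0$, and $O(\log(1/\epsilon))$ if $\theta(\alpha)=0$.*

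**Proof.** Fix a depth, with size $\sigma$, and define $\rho$ by $\rho^e=\eta(\sigma)=\Gamma\sigma$. If $\rho>\rho_0$, then $\sigma$ is bounded below, and by (3) the depth contains a bounded number of boxes.

Otherwise (4), the outer property and the Lipschitz continuity of $X$ show that every box ever selected at this depth lies within $\Gamma\sigma$ of $F(\Omega,\rho)$. Apply Lemma 3 with $h_p=\sigma^{\alpha_p}\ge\sigma$. By (3), each covering box is within $\Gamma\sigma$ of a bounded number of boxes of this depth. In either case the number selected is at most

$$\Gamma\sigma^{-\theta(\alpha)}, \tag{8}$$

with $\Gamma$ independent of $\alpha$.

By (4), the condition can fail only if $\sigma>\gamma\epsilon$. At most $N$ depths have their size in each interval $(s/2,s]$. Summing (8) over these depths proves the theorem. □

The lower bound requires a point in the region of a box at which all the factors are simultaneously far from their bounds. For polytopes, Sonnevend's analytic center [12] is such a point. The next lemma carries this over to thin curved regions.

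**Lemma 4.** *Let $H_1,\dots,H_\mu$ be $C^2$ functions on $V=(-6\ell\mu,6\ell\mu)^\ell$, with $H_j(u)=u_j$ for $j\le\ell$. Put $\delta=1/(12\ell\mu^2)$. Suppose that each $\ell\times\ell$ minor of their Jacobian either vanishes identically, or has no zero and has the ratio of any two of its values at most $1+\delta$.*

*Let $I_j$ be bounded open intervals, with $I_j=(-1,1)$ for $j\le\ell$, and let $P$ be a component of $\{u\in V:H_j(u)\in I_j\text{ for all }j\}$. Then there is a point $u^0\in P$ such that*

$$|H_j(u)-H_j(u^0)|<2\mu d_j\quad(u\in P,\ j\le\mu),$$

*where $d_j$ is the distance from $H_j(u^0)$ to the nearer end of $I_j$.*

**Proof.** Let $s_1,\dots,s_{2\mu}$ be the slacks of the inequalities $H_j(u)\in I_j$. Their product is positive on the bounded set $P$ and zero on its boundary. It therefore has a maximizer $u^0\in P$, at which

$$\sum_i\nabla s_i(u^0)/s_i(u^0)=0. \tag{9}$$

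Put $\hat H_j=(H_j-H_j(u^0))/d_j$. Choose a set $J$ of $\ell$ indices maximizing $|\det D\hat H_J(u^0)|$. This determinant has no zero in $V$, so one can write

$$\nabla\hat H_j(u)=\sum_{b\in J}g_{jb}(u)\nabla\hat H_b(u).$$

By Cramer's rule each $g_{jb}$ is, up to sign, a ratio of minors. The choice of $J$ gives $|g_{jb}(u^0)|\le1$, and the hypothesis gives $|g_{jb}(u)-g_{jb}(u^0)|\le3\delta$.

For $z$ in $Q=[-2\mu,2\mu]^J$, solve $\dot u=(D\hat H_J(u))^{-1}z$ with $u(0)=u^0$. Along the solution each $\hat H_j$ changes at a rate of at most $4\ell\mu$. Since $d_j\le1$ for $j\le\ell$, the solution stays in a compact subset of $V$ up to time 1. Its endpoint $\xi(z)$ is continuous in $z$ and satisfies

$$\hat H_J(\xi(z))=z,\qquad \Big|\hat H_j(\xi(z))-\sum_b g_{jb}(u^0)z_b\Big|\le6\ell\mu\delta=\frac1{2\mu}.$$

Each ratio $s_i/s_i(u^0)$ has the form $1+t\hat H_j$ with $|t|\le1$. In the sum of these ratios the parts linear in $z$ cancel, by (9). Hence

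$$\sum_i s_i(\xi(z))/s_i(u^0)\le2\mu+1 .$$

If $\xi(z)\in P$, all the ratios are positive, so each is less than $2\mu+1$. For the nearer end of $I_j$ the ratio is $1\pm\hat H_j$. Thus $|\hat H_j(\xi(z))|<2\mu$ for all $j$, and in particular $z\notin\partial Q$.

The map $\xi$ is continuous and injective. So $\xi(\operatorname{int}Q)$ is open, and its boundary lies in $\xi(\partial Q)$. The connected set $P$ contains $\xi(0)$ and misses this boundary. Therefore $P\subseteq\xi(\operatorname{int}Q)$, and the estimate holds on all of $P$. □

Let $G_0$ be the subgraph of $G$ consisting of the edges with $\beta^N_{pq}\ne0$, and of the loops at those $p$ for which $(T^N_p)''$ is negative on $F_p(\Omega,0)$. Only terms of the objective contribute to $G_0$.

**Theorem 3.** *Let the program be analytic and the chart inner, and put $\theta_0=\theta(G_0,\psi)$. For small $\epsilon$, any family of boxes $B\subseteq B_0$ that covers $X(R)$ and satisfies $v(B)\ge v^*-\epsilon$ has at least $\gamma\epsilon^{-\theta_0}$ members.*

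**Proof.** Assume the family is finite, and put $\rho=\epsilon^{1/e}$. Suppose that $x=\psi(u,\rho)$ and $X(x)\in B$. Let $d_p$ be the distance from $X^p(x)$ to the nearer end of $[a'_p,b'_p]$.

A term $\beta z_pz_q$ exceeds both of its pieces by at least $|\beta|d_pd_q$. For a loop of $G_0$ and small $\rho$, the second derivative of $T=T^N_p$ is at most $-\gamma$ within a fixed distance $r$ of $z=X^p(x)$. With $h=\min(d_p,r)$, this term exceeds its envelope by at least

$$T(z)-\tfrac12[T(z-h)+T(z+h)]\ge\gamma d_p^2 .$$

No term lies below its envelope, and $f(x)-f_B(x)\le\Gamma\epsilon$ by (2) and the inner property. Consequently

$$d_pd_q\le\Gamma\epsilon\quad\text{for every edge of }G_0. \tag{10}$$

Next, list the coordinates of $u$ together with those $F_p(\cdot,\rho)$ for which $\kappa_{\{p\}}<\infty$. The other $F_p$ do not depend on $u$. Each $\ell\times\ell$ minor of the Jacobian of this list is either identically zero or of the form $\rho^j(g(u)+O(\rho))$, with $g$ analytic and not identically zero. Choose an interior point of $\Omega$ at which no such $g$ vanishes. There are fixed small cubes $U\subset V$ about this point such that, when $U$ is rescaled to $(-1,1)^\ell$, Lemma 4 applies to the list for all small $\rho$.

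For each box meeting $F(U,\rho)$, let $O_B$ be the set of $u\in U$ at which every listed $F_p$ lies in $(a'_p,b'_p)$. Level sets of the listed functions have measure zero, so the sets $O_B$ cover almost all of $U$. By (D1), each has at most $\Gamma$ components.

Let $P$ be one of these components, and let $\omega_p$ be the oscillation of $F_p$ on $P$. Apply (10) at the point supplied by Lemma 4. For a fixed $\Gamma_1$ this gives

$$\omega_p\le\Gamma_1\ \text{ for all }p,\qquad \omega_p\omega_q\le\Gamma_1^2\epsilon\ \text{ for every edge of }G_0. \tag{11}$$

Define $\alpha_p=\min\{1,\log(\omega_p/\Gamma_1)/\log\epsilon\}$, with $\alpha_p=1$ if $\omega_p=0$. These weights are admissible for $G_0$, and $\omega_p\le\Gamma_1\epsilon^{\alpha_p}$. By (5), some $K$ satisfies $\alpha(K)-\kappa_K\ge\theta_0$.

Take a $|K|\times|K|$ minor of $\partial F_K/\partial u$ of least order in $\rho$. Up to sign, it is the Jacobian of a map formed from $F_K$ and $\ell-|K|$ coordinates of $u$. By the choice of $V$, its absolute value on $U$ is at least $\gamma\epsilon^{\kappa_K}$. The fibers of this map in $U$ are discrete, so by (D1) they have at most $\Gamma$ points. The area formula now yields

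$$\operatorname{vol}P\le\Gamma\epsilon^{-\kappa_K}\prod_{p\in K}\omega_p\le\Gamma\epsilon^{\theta_0}. \tag{12}$$

Since $U$ has fixed positive volume, at least $\gamma\epsilon^{-\theta_0}$ boxes are needed. □

The boxes in Theorem 3 may overlap and need only cover $X(R)$. The bound therefore survives any tightening of the intervals that removes no feasible point.

Regions of other shapes do not lower the exponent either. Suppose only that each $x\in R$ has a box in the family with $X(x)\in B$ and $f_B(x)\ge v^*-\epsilon$. Then (10) holds for this box. For each box, sort the points of $U$ that it serves by the nearer end of each interval and by the integers $\lfloor\log_2\max(d_p,\epsilon)\rfloor$. Every class satisfies (11), and the derivation of (12) from (11) did not use connectedness. Hence the family has at least $\gamma\epsilon^{-\theta_0}/\log^{N-1}(1/\epsilon)$ members.

**Theorem 4.** *Let* (A) *be analytic.*

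(i) *With weights optimal for the constant chart, the $\alpha$-rule meets the convergence condition at all but $O(\epsilon^{-\nu})$ iterations, or all but $O(\log(1/\epsilon))$ if $\nu=0$.*

(ii) *There is an analytic program with the same functions $X^1,\dots,X^{N-1}$, the same edges and the same $\nu$, on which every splitting rule needs at least $\gamma\epsilon^{-\nu}$ iterations to meet the condition for small $\epsilon$.*

(iii) *Suppose that* (A) *has a chart that is both outer and inner, and that $\theta(G_0,\psi)=\theta(G,\psi)=\theta>0$. For small $\epsilon$, the least number of iterations in which any splitting rule meets the condition on* (A) *lies between $\gamma\epsilon^{-\theta}$ and $\Gamma\epsilon^{-\theta}$. The $\alpha$-rule with weights solving* (5) *attains this order.*

**Proof.** Part (i) and the upper bound in (iii) follow from Theorem 2.

For the lower bound in (iii), suppose the condition holds at iteration $k$. Then $\Phi(y^k)\le\epsilon$. Since the chart is outer and inner, $y^k$ lies within $\Gamma\epsilon$ of a feasible point. Hence

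$$v^k\ge f(y^k)-\epsilon\ge v^*-\Gamma\epsilon .$$

The $k$ boxes on the list cover $B_0$ and have values at least $v^k$. Theorem 3 gives $k\ge\gamma\epsilon^{-\theta}$.

For (ii), assume $\nu>0$, since otherwise there is nothing to prove. Widen the bounds so that all of $D$ is feasible, and put

$$S(z)=\sum_{\{p,q\}\in G,\ p\ne q}z_pz_q-\sum_{\{p,p\}\in G}z_p^2 .$$

Replace the old objective by a factor $X^N=S(X)$, with bounds containing its range. Take as the new objective $S(X)-X^N$, written term by term. It vanishes on $D$, so the constant chart is inner as well as outer. Both graphs of the new program have exactly the edges of $G$. By Lemma 2 both exponents equal $\nu$, and (iii) applies. □

The two exponents in (iii) agree whenever $G_0=G$. This is so, for instance, when $X^1,\dots,X^{N-1}$ are affine and each $T^N_p$ is convex or has a negative second derivative, as in linearly constrained quadratic programs. In Example 3 the best possible order is therefore exactly $\epsilon^{-1/4}$, for every $d\ge2$.

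At the cost of logarithms, the chart need not be known. Put $L=\lceil\log(1/\epsilon)\rceil$ and interleave the runs for all admissible weights that are multiples of $1/L$. Rounding optimal weights upward raises $\theta(\alpha)$ by at most $N/L$, which costs a constant factor. By (8), some run meets the condition within $O(\epsilon^{-\theta}\log^N(1/\epsilon))$ iterations in total.

## 6. Summary

The conclusion of McCormick's convergence theorem has been established for a weighted bisection rule and, for analytic programs, supplied with a rate. The worst-case exponent $\nu$ is computed from the nonlinear terms and the gradients of the factors, and no splitting rule improves it. Under the hypotheses of Theorem 4(iii), the linear program (5) gives the exact order for the individual problem.

The constants depend on the program and may grow exponentially with $N$. The lower bounds concern a given factorization whose objective is relaxed term by term; other factorizations, or stronger relaxations such as those of [15], may do better. The exact order for an individual program is left open when no single chart is both outer and inner, and when constraint or nested terms make $\theta(G,\psi)$ larger than $\theta(G_0,\psi)$. Theorems 2 and 3 still give upper and lower bounds in those cases.
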